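\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lone}{{\mathcal{L}^1}}
\newcommand{\vx}{{\vec{x}}}
\newcommand{\vy}{{\vec{y}}}
\newcommand{\vp}{{\vec{p}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the convergence rate\\
for radial quadratic neural networks}
\author{Claude}
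\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of the theorem of Frischauf, Scherzer
and Shi that a function with summable radial wavelet coefficients is approximated
at the rate $(N+1)^{-1/2}$ by a radial quadratic network with $2N$ neurons. The
proof expands one square and adds up $N$ copies of the resulting inequality. It
quotes no earlier result and requires neither smoothness nor monotonicity of the
activation function. We also determine how the constant depends on the
normalization of the wavelets.
\end{abstract}

\noindent\textbf{Keywords:} Radial neural network functions; convergence rates;
$N$-term approximation.\\
\textbf{MSC:} 41A25; 41A46; 42C40; 65J22

\section{Introduction}

An \emph{inverse problem} $F(\mathbf{x})=\mathbf{y}$ is commonly discretized by
restricting the unknown to a set of ansatz functions. The distance of the true
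solution from this set then limits the accuracy of every reconstruction. This
paper estimates that distance for the following ansatz functions.

\begin{definition}[Radial quadratic neural network functions]\label{de:rqnn}
Let $\sigma:\R\to\R$ be an activation function. An \textbf{RQNN} with $m$ neurons
is a function
\begin{equation}\label{eq:rqnn}
 \vx\in\R^n\mapsto\Psi[\vp](\vx):=\sum_{j=1}^{m}\alpha_j\,
 \sigma\bigl(\bw_j^T\vx+\xi_j\norm{\vx}^2+\theta_j\bigr),
\end{equation}
where $\vp$ collects the parameters $\alpha_j,\xi_j,\theta_j\in\R$ and
$\bw_j\in\R^n$, and where each argument of $\sigma$ has the form
$\xi_j\norm{\vx-\vy_j}^2+\kappa_j$ with $\xi_j\kappa_j<0$.\footnote{This is the
constraint of \cite[Section~4]{FSS24}. Equation~(2.8) of that paper prescribes
$\xi_j\geq0\geq\kappa_j$, but the networks constructed for its main result have
$\xi_j<0<\kappa_j$, as do ours.}
\end{definition}

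The main result of Frischauf, Scherzer and Shi
\cite[Theorem~4.6 and Corollary~4.7]{FSS24} concerns the space $\Lone$ of functions
with an absolutely summable expansion in radial wavelets. It assumes that $\sigma$
is discriminatory and monotonically increasing, and that for a fixed $r>0$
\begin{equation}\label{eq:decay}
 |\sigma^{(i)}(r^2-t^2)|\leq C_\sigma(1+|t|^n)^{-1-(2i+1)/n}
 \quad\text{for }t\in\R,\ i=0,1,2.
\end{equation}
It states that for every $f\in\Lone$ and $N\geq1$ there is a linear combination
$f_N$ of at most $N$ wavelets, which is an \textbf{RQNN} with $2N$ neurons, such that
\begin{equation}\label{eq:goal}
 \norm{f-f_N}_{L^2}\leq\norm{f}_{\Lone}(N+1)^{-1/2}.
\end{equation}

The proof in \cite{FSS24} follows \cite{SCC18}. Gradient and Hessian estimates show
that the radial kernels form an approximation to the identity with a double
Lipschitz condition. The theory of \cite{DH09} is then invoked to obtain a frame,
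and the rate comes from the orthogonal greedy algorithm \cite{DT96,BCDD08}. The same
route is taken in the earlier paper \cite{FSS21}, in the exposition
\cite[Section~4.3.3]{KMPSS25}, and in the extension \cite{HLL25}. For general bounded
subsets of a Hilbert space, rates of order $N^{-1/2}$ go back to Maurey (see
\cite{Pis81}), Jones \cite{Jon92} and Barron \cite{Bar93}. Our argument belongs to
this second line of work. Its closest relative is the perceptron proof of the
approximate Carath\'eodory theorem (see \cite{Nov62,BHR16,MPVW17}), which we modify
by a suitable starting vector.

\subsection*{Outline of this paper}
Section~\ref{sec:examples} introduces the wavelets and the space $\Lone$.
Section~\ref{sec:motivation} explains the idea and its origins. The whole proof is
in Section~\ref{sec:rates}, with main result Corollary~\ref{co:main}. The norm
$\norm{\cdot}_{\Lone}$ of \cite{FSS24} is taken from \cite{BCDD08}, where the
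expansion functions have norm one. With that convention we obtain exactly
\eqref{eq:goal}. For wavelets that are not normalized, their norm appears as a
factor, and Appendix~\ref{sec:appendix} shows that \eqref{eq:goal} can fail
without it.

\section{Examples of radial wavelet dictionaries}\label{sec:examples}

\begin{definition}[The space $\Lone$]\label{de:l1}
A \emph{dictionary} is a nonempty countable subset $D$ of a real Hilbert space $H$
with
\[
 B:=\sup_{g\in D}\norm{g}<\infty .
\]
The space $\Lone$ consists of all $f\in H$ for which
\[
 \norm{f}_{\Lone}:=\inf\Bigl\{\sum_{g\in D}|c_g| : f=\sum_{g\in D}c_g\,g\Bigr\}
\]
is finite. By the triangle inequality, $\norm{f}\leq B\norm{f}_{\Lone}$.
\end{definition}

\begin{definition}[Radial wavelets]\label{de:wavelets}
Let $r>0$ and $C_n\neq0$, and assume that
\begin{equation}\label{eq:phi}
 \varphi(\vx):=C_n\,\sigma(r^2-\norm{\vx}^2)
 \quad\text{is a nonzero element of }L^2(\R^n).
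\end{equation}
As in \cite[Definition~4.2]{FSS24}, put
\begin{gather*}
 S_{k,\vy}(\vx):=2^k\varphi\bigl(2^{k/n}(\vx-\vy)\bigr),\qquad
 \psi_{k,\vy}:=2^{-k/2}(S_{k,\vy}-S_{k-1,\vy}),\\
 \W:=\{\psi_{k,\vy}: k\in\Z,\ \vy\in2^{-k/n}\Z^n\}.
\end{gather*}
Let $\Omega=\R^n$ or $\Omega=[0,1]^n$; both domains occur in \cite{FSS24}. A
\emph{radial dictionary} is a dictionary in $H=L^2(\Omega)$ whose elements are
scalar multiples of elements of $\W$, restricted to $\Omega$.
\end{definition}

In \cite{FSS24} the constant $C_n$ is chosen so that $\int\varphi=1$, and the case
$i=0$ of \eqref{eq:decay} makes $\varphi$ bounded and integrable. Hence the
hypotheses of that paper imply \eqref{eq:phi}, which is our only assumption on
$\sigma$. Since $\psi_{k,\vy}(\vx)=2^{k/2}\psi_{0,0}(2^{k/n}(\vx-\vy))$, a change of
variables shows that all wavelets have the same norm:
\begin{equation}\label{eq:norm}
 \norm{\psi_{k,\vy}}_{L^2(\R^n)}=\norm{\psi_{0,0}}_{L^2(\R^n)}=:M<\infty .
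\end{equation}

\begin{example}[Normalized wavelets]\label{ex:normalized}
The nonzero wavelets, scaled to unit norm, form a radial dictionary with $B=1$. This
is the convention of \cite[Section~1.1]{BCDD08} and \cite[Section~3.3]{SCC18}, the
sources of the $\Lone$-norm and of the estimate used in \cite{FSS24}.
\end{example}

\begin{example}[Unnormalized wavelets]\label{ex:unnormalized}
By \eqref{eq:norm}, $\W$ itself is a radial dictionary, with $B\leq M$. For the
sigmoid $\sigma(t)=1/(1+\e^{-t})$ with $\int\varphi=1$ we have $M<1$ for all $n$ and
$r$. Indeed, $\sigma(r^2-t)\geq\e^{-t}\sigma(r^2)$ for $t\geq0$, so
$1=\int\varphi\geq\pi^{n/2}\varphi(0)$. Since $0\leq\varphi\leq\varphi(0)$, it
follows that
\[
 M^2\leq\int_{\R^n}\bigl(S_{0,0}^2+S_{-1,0}^2\bigr)
 =\tfrac32\int_{\R^n}\varphi^2\leq\tfrac32\varphi(0)\leq\tfrac32\pi^{-n/2}<1 .
\]
\end{example}

\section{Motivation}\label{sec:motivation}

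\subsection{Motivation 1: The expansion is given}
A frame provides an expansion of every function in $L^2$. A function in $\Lone$,
however, has an expansion by definition. The frame property asserted in
\cite[Corollary~4.3]{FSS24} is therefore an intermediate step that can be omitted,
together with all the kernel estimates behind it. It is not part of the main result,
and we neither use nor prove it.

\subsection{Motivation 2: The perceptron iteration}
Let $B=1$ and $a>\norm{f}_{\Lone}$. The perceptron argument of Novikoff
\cite{Nov62}, in the form also known as herding \cite{Wel09}, follows the
accumulated error $R_j=R_{j-1}+f-ag_j$. A suitable choice of $g_j\in D\cup(-D)$
raises $\norm{R_j}^2$ by at most $a^2-\norm{f}^2$. This is the one-step estimate of
the relaxed greedy algorithm; see \cite{Jon92,Bar93} and
\cite[Theorem~2.2]{BCDD08}. The usual start $R_0=0$ leads to the classical squared
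error $(a^2-\norm{f}^2)/N$, which is too large for \eqref{eq:goal} when $\norm{f}$
is small.

We start from $R_0=\sqrt{N}f$ instead, so that all terms $\norm{f}^2$ cancel. This
amounts to dividing the sum of the $ag_j$ by $N+\sqrt N$ rather than by $N$. The
denominator is borrowed from statistics, where the same cancellation gives the
minimax estimator of a binomial probability its constant risk; see Hodges and
Lehmann \cite{HL50}.

\section{Convergence rates for \textbf{RQNN}s}\label{sec:rates}

\begin{lemma}\label{le:main}
Let $D$ be a dictionary, $f\in\Lone$, $a>\norm{f}_{\Lone}$ and $N\geq1$. Then there
exist $g_1,\ldots,g_N\in D\cup(-D)$ such that
\begin{equation}\label{eq:lemma}
 \Bigl\|f-\frac{a}{N+\sqrt N}\sum_{j=1}^N g_j\Bigr\|\leq\frac{aB}{1+\sqrt N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in H$ and $s:=\sup_{g\in D}|\ip{u}{g}|$. Inserting the expansions of $f$
gives $\ip{u}{f}\leq s\norm{f}_{\Lone}$. Since $a>\norm{f}_{\Lone}$, some
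$g\in D\cup(-D)$ satisfies $a\ip{u}{g}\geq\ip{u}{f}$ (if $s=0$, every $g$ does). For
this $g$,
\begin{equation}\label{eq:step}
 \norm{u-ag}^2\leq\norm{u}^2-2\ip{u}{f}+a^2B^2=\norm{u-f}^2+a^2B^2-\norm{f}^2 .
\end{equation}
Put $R_0:=\sqrt N f$ and $R_j:=R_{j-1}+f-ag_j$, where $g_j$ is chosen in this way
for $u=R_{j-1}+f$. Then \eqref{eq:step} reads
$\norm{R_j}^2\leq\norm{R_{j-1}}^2+a^2B^2-\norm{f}^2$, and summation over $j$ gives
\[
 \Bigl\|(N+\sqrt N)f-a\sum_{j=1}^N g_j\Bigr\|^2=\norm{R_N}^2
 \leq N\norm{f}^2+N\bigl(a^2B^2-\norm{f}^2\bigr)=Na^2B^2 .
\]
Take square roots and divide by $N+\sqrt N$.
\end{proof}

\begin{theorem}[$\Lone$-rate for radial wavelets]\label{th:main}
Assume \eqref{eq:phi} and let $D$ be a radial dictionary. For every $f\in\Lone$ and
$N\geq1$ there is a linear combination $f_N$ of at most $N$ elements of $\W$ such
that
\[
 \norm{f-f_N}_{L^2(\Omega)}\leq B\norm{f}_{\Lone}(N+1)^{-1/2}.
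\]
\end{theorem}

\begin{proof}
If $\norm{f}_{\Lone}=0$, then $f=0$ and we take $f_N=0$. Otherwise apply
Lemma~\ref{le:main} with
\[
 a:=\frac{1+\sqrt N}{\sqrt{N+1}}\,\norm{f}_{\Lone}>\norm{f}_{\Lone}.\qedhere
\]
\end{proof}

It remains to read $f_N$ as a network.

\begin{corollary}[$\Lone$-rate for \textbf{RQNN}s]\label{co:main}
Assume \eqref{eq:phi} and let $D$ be a radial dictionary. For every $f\in\Lone$ and
$N\geq1$ there is an \textbf{RQNN} $\Psi[\vp]$ with $2N$ neurons such that
\[
 \norm{f-\Psi[\vp]}_{L^2(\Omega)}\leq B\norm{f}_{\Lone}(N+1)^{-1/2}.
\]
In particular, \eqref{eq:goal} holds for the normalized wavelets of every such
$\sigma$. It also holds for the unnormalized wavelets whenever $M\leq1$, for
instance for the sigmoid.
\end{corollary}

\begin{proof}
By Definition~\ref{de:wavelets},
\[
 \psi_{k,\vy}(\vx)=C_n2^{k/2}\sigma\bigl(r^2-4^{k/n}\norm{\vx-\vy}^2\bigr)
 -C_n2^{k/2-1}\sigma\bigl(r^2-4^{(k-1)/n}\norm{\vx-\vy}^2\bigr).
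\]
For $b>0$, the argument $r^2-b\norm{\vx-\vy}^2$ has the form required in
Definition~\ref{de:rqnn}, with $\xi=-b$, $\kappa=r^2$, $\bw=2b\vy$ and
$\theta=r^2-b\norm{\vy}^2$. So each wavelet consists of two neurons, and the function
$f_N$ of Theorem~\ref{th:main} is an \textbf{RQNN} with $2N$ neurons, some of which
may have $\alpha_j=0$. The last assertions follow from
Examples~\ref{ex:normalized} and~\ref{ex:unnormalized}.
\end{proof}

\begin{remark}
Once the frame is omitted, the proof could also be finished with a classical
argument, so we compare these with Lemma~\ref{le:main} for $B=1$. The orthogonal
greedy proof \cite[Theorem~2.1]{BCDD08} uses a maximizing element and an orthogonal
projection in every step. It arrives at the nonlinear recursion
$e_j\leq e_{j-1}(1-e_{j-1}/\norm{f}_{\Lone}^2)$ for the squared errors, which is
solved by an induction with two cases. Maurey's random sampling and the relaxed
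greedy algorithm give the squared error $(a^2-\norm{f}^2)/N$ and need a further
step, such as a separate treatment of small $\norm{f}$, to reach \eqref{eq:goal}.
The proof above is a single telescoping sum, without projections, maximizers or
random variables. Its constant $1/(1+\sqrt N)$ is strictly smaller than
$(N+1)^{-1/2}$, so no limit is needed when the infimum defining
$\norm{f}_{\Lone}$ is not attained.
\end{remark}

\section{Conclusion}
The convergence rate of \cite{FSS24} rests on two properties of the radial wavelets:
their norms are bounded, and each consists of two neurons. It therefore holds
whenever the profile $\varphi$ is square integrable, which includes the ReLU and
Heaviside activation functions. The proof of Theorem~\ref{th:main} does not use
radial symmetry either, so it applies equally to the wavelets of
\cite{SCC18,HLL25}.

\appendix
\section{The constants in the estimates}\label{sec:appendix}

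This appendix is not needed for Section~\ref{sec:rates}. The first lemma shows that
the factor $B$ is not a loss caused by our method: if \eqref{eq:goal} is read with
unnormalized wavelets, it is false for some activation functions admitted in
\cite{FSS24}.

For $\lambda>0$ consider $\sigma(t)=\e^{\lambda^2t}$ and $n=1$. This function is
increasing. It satisfies \eqref{eq:decay}, because each $\sigma^{(i)}(r^2-t^2)$ is a
multiple of $\e^{-\lambda^2t^2}$. It is discriminatory, that is, no nonzero finite
signed measure on $[0,1]$ annihilates all functions $\sigma(wx+\theta)$, because
these span a dense subalgebra of $C([0,1])$ by the Stone--Weierstrass theorem.

\begin{lemma}
Let $n=1$, $\sigma(t)=\e^{\lambda^2t}$, $\int\varphi=1$ and $D=\W$. There is a
constant $d>0$ such that, for all sufficiently large $\lambda$, some $f$ with
$\norm{f}_{\Lone}\leq2+\sqrt2$ satisfies
\[
 \norm{f-\Psi[\vp]}_{L^2(\Omega)}\geq d\sqrt\lambda
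\]
for every function \eqref{eq:rqnn} with two neurons and arbitrary real parameters.
Hence \eqref{eq:goal} fails for this dictionary when $N=1$ and $\lambda$ is large.
\end{lemma}

\begin{proof}
Here $\varphi(x)=\lambda\pi^{-1/2}\e^{-\lambda^2x^2}$. Take
\[
 f:=2\psi_{2,1/2}-\sqrt2\,\psi_{1,1/2}=S_{2,1/2}-2S_{1,1/2}+S_{0,1/2}.
\]
Then $f(x)=\lambda G(\lambda(x-\frac12))$, where
\[
 G(t):=\pi^{-1/2}\bigl(4\e^{-16t^2}-4\e^{-4t^2}+\e^{-t^2}\bigr).
\]
At $t=-\frac12,0,\frac12,1$ the values of $\sqrt\pi\,G$ are $-0.61\ldots$, $1$,
$-0.61\ldots$, $0.29\ldots$, so their signs alternate. Choose disjoint bounded open
intervals $I_1,\ldots,I_4$ around these points on which $G$ does not vanish, and put
$d:=\min_i\norm{G}_{L^2(I_i)}>0$. Let $\lambda$ be so large that
$\frac12+\lambda^{-1}I_i\subseteq\Omega$ for all $i$.

For a network with two neurons we have
\[
 h(t):=\lambda^{-1}\Psi[\vp]\bigl(\tfrac12+\lambda^{-1}t\bigr)
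 =\beta_1\e^{q_1(t)}+\beta_2\e^{q_2(t)}
\]
with $\beta_1,\beta_2\in\R$ and polynomials $q_1,q_2$ of degree at most two. If
$\beta_1\beta_2\geq0$, then $h$ does not change sign. Otherwise $h/\beta_1$ has the
sign of the polynomial $q_1-q_2-\log|\beta_2/\beta_1|$. In neither case can $h$ take
strictly alternating signs at four ordered points. Thus $hG\leq0$ throughout some
$I_i$, and
\[
 \norm{f-\Psi[\vp]}_{L^2(\Omega)}\geq\sqrt\lambda\,\norm{G-h}_{L^2(I_i)}
 \geq\sqrt\lambda\,\norm{G}_{L^2(I_i)}\geq d\sqrt\lambda .\qedhere
\]
\end{proof}

In this example $M$ is a fixed multiple of $\sqrt\lambda$, so the linear dependence
on $B$ in Corollary~\ref{co:main} is the correct one. The second lemma shows that the
constant in \eqref{eq:lemma} is optimal in the class of all dictionaries. It makes no
such claim for the radial ones.

\begin{lemma}
Let $N,m\geq1$. There are a dictionary of unit vectors and an element $f$ with
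$\norm{f}_{\Lone}\leq1$ such that every linear combination $h$ of at most $N$
dictionary elements satisfies
\[
 \norm{f-h}\geq\frac{1}{1+\sqrt N}-\frac{1}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Put $\tau:=1/(1+\sqrt N)$, so that $N=(1-\tau)^2/\tau^2$. For orthonormal vectors
$v_0,\ldots,v_m$ let $g_i:=\sqrt\tau\,v_0+\sqrt{1-\tau}\,v_i$, $i=1,\ldots,m$, and
$f:=\frac1m\sum_i g_i$. Then $\norm{f-\sqrt\tau\,v_0}\leq m^{-1/2}$. Let
$h=\sum_i b_ig_i$ have at most $N$ nonzero coefficients, and put $t:=\sum_i b_i$. The
Cauchy--Schwarz inequality gives $\sum_i b_i^2\geq t^2/N$, so
\[
 \norm{\sqrt\tau\,v_0-h}^2\geq\tau(1-t)^2+\frac{1-\tau}{N}\,t^2
 =\tau^2+\frac{\tau}{1-\tau}(t-1+\tau)^2\geq\tau^2 .
\]
The triangle inequality completes the proof.
\end{proof}

\end{document}
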